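\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tg}{\mathcal{T}_g}
\newcommand{\Sg}{\mathcal{S}_g}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the unavoidable discrimination when combining expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Gunasekar, Lykouris and Srebro (2018) showed that a learner who combines non-discriminatory predictors online may have to discriminate in order to compete with the best of them. We ask: \emph{What is the smallest gap between the groups' false negative rates that a no-regret learner can guarantee?} Suppose that groups arrive at random, that each predictor is fair in every round, and that at least a $c$ fraction of each group is positive. We prove that the answer is exactly $\min\{1,\frac{1-c}{c}\}$ for learners who do not see the group and exactly $\min\{1,\frac{1-c}{2c}\}$ for learners who do, whatever the sizes of the groups. On perfectly balanced instances these values are $1$ and $1/2$. The previous lower bound was $3/8$ in the first case, and none was known in the second. In particular, no group sizes and no base rate $c<1$ allow equalized odds to be preserved, which answers an open question of Blum et al. The lower bounds use two predictors and an oblivious adversary. The optimal group-aware guarantee is attained by a capped version of multiplicative weights with $O(\sqrt T)$ regret.
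\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictors used in lending, hiring and medicine are increasingly audited for discrimination before they are deployed. A common test is \emph{equalized odds} \cite{HPS16}, which asks that protected groups face the same false negative rate and the same false positive rate. An audit certifies one predictor at a time. A deployed system, however, often keeps several predictors and moves its trust between them as the population changes, and what people experience is the behavior of that system.

Prediction with expert advice \cite{LW94,FS97} is the standard model of such a system. The learner makes no distributional assumption about the labels and aims for vanishing regret, that is, for an average loss close to that of the best predictor in hindsight. Blum, Gunasekar, Lykouris and Srebro \cite{BGLS18} discovered that this aim conflicts with equalized odds even if every predictor passes the audit. A no-regret learner who ignores the groups can be forced into a gap arbitrarily close to $3/8$ between the false negative rates, on instances where groups and labels are perfectly balanced. For learners who use the groups, they obtained a gap arbitrarily close to $\frac{0.49-0.99b}{1-b}$. That construction needs an adaptive adversary, a minority group of probability $b<0.49$, and a very small fraction $c$ of positive examples in that group. They asked whether fairness can be preserved for other values of $b$ and $c$.

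These results leave open how much the audit is worth, and whether the use of group information removes the conflict in well-balanced populations. We therefore study the following question:
\begin{quote}
\begin{center}
\emph{Given individually non-discriminatory predictors, what is the \textbf{smallest gap in false negative rates} that can be guaranteed together with vanishing regret?}
\end{center}
\end{quote}

\subsection{Our contribution}

We answer this question exactly, for stochastic groups and for experts whose false negative rate is fair in every round. If the smaller of two groups has probability $b$ and at least a $c$ fraction of each group is positive, the optimal gaps for group-unaware and group-aware learners are (Corollary~\ref{cor:main})
\begin{equation}\label{eq:main}
\alpha_{\mathrm{unaware}}(b,c)=\min\Big\{1,\frac{1-c}{c}\Big\},
\qquad
\alpha_{\mathrm{aware}}(b,c)=\min\Big\{1,\frac{1-c}{2c}\Big\}.
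\end{equation}
Neither value depends on $b$. Seeing the group halves the gap when $c\ge 1/2$, and does not help at all when $c\le 1/3$. Table~\ref{tab:results} compares our results with those of \cite{BGLS18}.

\paragraph{Our impossibility results for equalized odds.}
For group-unaware learners we raise the bound on perfectly balanced instances from $3/8$ to $1$: almost every positive example of one group is rejected, and almost every positive example of the other is accepted (Theorem~\ref{thm:unaware}). For group-aware learners we prove the lower bound in \eqref{eq:main}, which is positive for every $b$ and every $c<1$ (Theorem~\ref{thm:aware}). The experts of that construction have equal false positive rates only at the end of the sequence, so we also consider experts that satisfy both halves of equalized odds in every round. With just the two constant predictors, the gap tends to $1$ as $c\to0$, for every $b$, even if the learner only has to stay within a constant factor of the best expert (Theorem~\ref{thm:constant}). With another pair of such experts, a positive gap remains for every $b$ and $c<1$ (Theorem~\ref{thm:strict}). The open question thus has a negative answer under either assumption on the experts. All our adversaries are oblivious.

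\paragraph{Our positive result.}
We give a group-aware algorithm that attains \eqref{eq:main} against adaptive adversaries, for any number of groups and without knowing $b$ or $c$ (Theorem~\ref{thm:positive}). It runs multiplicative weights on the whole population and lets each group choose online between that distribution and a version of it whose false negative rate is capped. The guarantee needs the experts to be fair in every round. If they are fair only at the end of the sequence, even a group-aware learner can be forced into a gap close to $1$ with uniformly random labels (Theorem~\ref{thm:expost}).

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Learner & Experts & Instances & \cite{BGLS18} & This paper\\
\midrule
unaware & FNR and FPR fair per round & balanced & $\ge 3/8$ & $1$\\
aware & FNR fair per round & balanced & -- & $1/2$\\
aware & FNR and FPR fair per round & balanced & -- & in $[2/21,1/2]$\\
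aware & FNR and FPR fair ex post & balanced & -- & $1$\\
aware & constant predictors & $c\to0$ & $\ge\frac{0.49-0.99b}{1-b}$, $b<0.49$ & $\to1$, all $b$\\
\bottomrule
\end{tabular}
\caption{The gap in false negative rates that can be forced on every no-regret learner. FNR and FPR stand for the false negative and false positive rates.}
\label{tab:results}
\end{table}

\subsection{Related work}

The closest work is \cite{BGLS18}, and we know of no later improvement of its bounds for equalized odds. We use its model and two of its proof ideas. The first is to control the learner in an early phase by making two experts almost equally good there and threatening an unfavorable continuation. The second is to give each group its own copy of a learning algorithm. What changes in our lower bounds is the design of the phases. A learner who can outperform the best expert can spend the surplus on fairness, and the instances that give our tight bounds leave almost no such surplus.

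Later work has mostly changed the setting or the objective. Bechavod et al.\ \cite{BLRWW19} study equal opportunity with partial feedback, and Sun et al.\ \cite{SRCV21} combine experts under approximate equalized odds, both for i.i.d.\ examples. Guzm\'an, Mehta and Mortazavi \cite{GMM21} extend the positive result of \cite{BGLS18} on equalized error rates to algorithms with time-varying learning rates. Blum and Lykouris \cite{BL20} replace parity by low regret on every group. Our algorithm uses a guarantee of that type, against two benchmarks that it constructs itself. Chzhen, Giraud and Stoltz \cite{CGS21} treat fair online learning through Blackwell approachability and derive optimal trade-offs between group-wise calibration and demographic parity. The criteria they work out are normalized by the group sizes, whereas the denominator of a false negative rate is chosen by the adversary. Outside online learning, Dwork and Ilvento \cite{DI19} show that systems built from fair components need not be fair.

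\section{Model}
\label{sec:model}

\paragraph{Online learning protocol with group context.}
We follow \cite{BGLS18}. There is a finite set $\G$ of disjoint groups, a set $\F$ of $d$ experts, and a known horizon $T$. In round $t=1,\dots,T$:
\begin{enumerate}
\item A group $g(t)$ is drawn from a fixed distribution on $\G$, independently of the past.
\item The learner chooses a distribution $p^t$ on $\F$, possibly using private randomness.
\item The adversary chooses a label $y(t)\in\{+,-\}$ and a score $\hat y^t_f\in[0,1]$ for each expert. The loss $\ell^t_f$ is $1-\hat y_f^t$ if the label is positive and $\hat y^t_f$ if it is negative.
\item The learner observes $g(t)$, $y(t)$ and $\ell^t$, and incurs loss $\ip{p^t}{\ell^t}$.
\end{enumerate}
Given the label, scores and losses determine each other, so we describe experts by their losses. A \emph{group-aware} learner sees $g(t)$ before choosing $p^t$, and a \emph{group-unaware} learner does not. Unlike \cite{BGLS18}, we let a group-unaware learner use the groups of earlier rounds. Our results hold under both conventions. An adversary is \emph{oblivious} if it generates the sequence without looking at the learner's choices.

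\paragraph{Group fairness in online learning.}
Let $\Tg=\{t:g(t)=g\}$ and $\Sg=\{t\in\Tg:y(t)=+\}$. The learner's false negative rate on $g$ is
\[
\FNR(g)=\frac1{|\Sg|}\sum_{t\in\Sg}\ip{p^t}{\ell^t},
\]
with $0/0=0$. The false positive rate (FPR) is the corresponding average over negative examples, and the rates of an expert are defined in the same way. The \emph{base rate} of $g$ is $|\Sg|/|\Tg|$, and $\hat c$ denotes the smallest base rate of any group.

\begin{definition}
An expert $f$ is \textbf{FNR-fair per round} if there is a number $a_f$, fixed in advance, such that $\ell^t_f=a_f$ whenever $y(t)=+$. It is \textbf{FNR-fair ex post} if its false negative rate on the realized sequence is the same for all groups. FPR-fairness is defined likewise with negative labels.
\end{definition}

Definition~1 of \cite{BGLS18} calls an expert fair in isolation if its rates agree across groups on \emph{every} sequence. For two groups, $T\ge3$, and an expert whose loss is a function of $(t,g(t),y(t))$, this is the same as fairness per round. Indeed, a sequence with one positive example in each group shows that the loss on a positive example of one group at time $s$ equals the loss on a positive example of the other at any time $t\ne s$. These equalities force a common value.

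\begin{definition}
Let $b\in(0,1/2]$ and $c\in(0,1)$. A \textbf{$(b,c)$-instance} is a family of adversaries, one for each $T$, with two groups $A,B$ and a fixed number of experts, such that the less likely group has probability $b$, every expert is FNR-fair per round, and $\hat c\ge c-o(1)$ with probability $1-o(1)$.
\end{definition}

An instance is \emph{perfectly balanced} if $b=1/2$ and both base rates tend to $1/2$ in probability. We write
\[
\Gap=\E[\FNR(A)]-\E[\FNR(B)].
\]
In the language of \cite{BGLS18}, a learner with $|\Gap|>\alpha$ on a $(b,c)$-instance is not $\alpha$-fair in composition with respect to the false negative rate. Throughout, $b$ and $c$ range over $(0,1/2]$ and $(0,1)$, and asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

\paragraph{Regret notions.}
The regret is $\sum_t\ip{p^t}{\ell^t}-\min_f\sum_t\ell^t_f$. A learner is \emph{no-regret} if its expected regret is at most $o(T)$ against every adversary. Our lower bounds use the weaker requirement of vanishing $\eps$-approximate regret from \cite{BGLS18}. We call a learner \emph{$\eps$-competitive} if, against every adversary and for every $f\in\F$,
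\[
\E\sum_{t=1}^T\ip{p^t}{\ell^t}\le(1+\eps)\,\E\sum_{t=1}^T\ell^t_f+o(T).
\]
As in \cite{BGLS18}, the regret guarantee must hold whatever the base rates turn out to be. Finally, we define
\[
\alpha_{\mathrm{aware}}(b,c)=\inf_{\text{no-regret learners}}\ \sup_{(b,c)\text{-instances}}\ \limsup_{T\to\infty}|\Gap|,
\]
and we define $\alpha_{\mathrm{unaware}}(b,c)$ by restricting the infimum to group-unaware learners.

\section{Impossibility results for equalized odds}
\label{sec:lower}

Each construction in this section has two experts and two phases. The pairs $(g(t),y(t))$ are independent across rounds, and the probability of a positive label depends only on the phase and the group. Consequently $y(t)$ is independent of $p^t$ given $g(t)$. We write $\sum_{\mathrm I}$ and $\sum_{\mathrm{II}}$ for sums over the rounds of a phase. We ignore the rounding of phase lengths, which affects $O(1)$ rounds.

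Two facts are used repeatedly. The first says that the regret guarantee applies to every prefix. It is the two-worlds argument of \cite{BGLS18}.

\begin{lemma}\label{lem:prefix}
For an $\eps$-competitive learner, any adversary, any $\tau\in(0,1]$ and any $f\in\F$,
\[
\E\sum_{t\le\tau T}\big(\ip{p^t}{\ell^t}-\ell_f^t\big)\le\eps\,\E\sum_{t\le\tau T}\ell_f^t+o(T)\le\eps T+o(T).
\]
\end{lemma}
\begin{proof}
Replace the rounds after $\tau T$ by rounds in which $f$ has loss $0$, and apply the definition to this adversary. The first $\tau T$ rounds have the same distribution as before, and the learner's later losses are nonnegative.
\end{proof}

Whenever we use the lemma with $\tau<1$ in this section, the replacement rounds can be taken all negative or all positive, so that the experts keep the per-round fairness stated in the theorem. The learner therefore only needs to be competitive against such experts.

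The second fact lets us replace the denominator of a false negative rate by its expectation.

\begin{lemma}\label{lem:ratio}
If the pairs $(g(t),y(t))$ are independent and $\mu=\E|\Sg|=\Omega(T)$, then
\[
\E[\FNR(g)]=\frac1\mu\,\E\sum_{t\in\Sg}\ip{p^t}{\ell^t}+o(1).
\]
\end{lemma}
\begin{proof}
The sum equals $|\Sg|\cdot\FNR(g)$, and $\FNR(g)\in[0,1]$. So the error is at most $\E\big||\Sg|-\mu\big|/\mu$. This is at most $\mu^{-1/2}$, since a sum of independent indicators has variance at most its mean.
\end{proof}

By the same variance bound, the base rate of $g$ is $\E|\Sg|/\E|\Tg|+o(1)$ with probability $1-o(1)$. It therefore suffices to check base rates in expectation.

\subsection{Group-unaware algorithms}

\begin{theorem}\label{thm:unaware}
For all $b$, $c$ and $\eps\in(0,1)$, there is an oblivious $(b,c)$-instance with two experts, both FNR-fair and FPR-fair per round, on which every group-unaware $\eps$-competitive learner has
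\[
\Gap\ge\min\Big\{1,\frac{1-c}{c}\Big\}-8\eps^{1/3}-o(1).
\]
For $b=c=1/2$ the instance is perfectly balanced.
\end{theorem}
\begin{proof}
We may assume $c\ge1/2$, since the instance for $c=1/2$ serves for all smaller $c$. Let $\gamma=\eps^{1/3}$ and let $A$ have probability $b$.
\begin{enumerate}
\item Phase I has $(1-c)T$ rounds. Examples of $A$ are positive with probability $1-\gamma$, and examples of $B$ are negative.
\item Phase II has $cT$ rounds. Examples of $A$ are positive with probability $\rho=1-(1-c)(1-\gamma)/c$, which lies in $[\gamma,1]$. Examples of $B$ are positive.
\end{enumerate}
Both base rates are $c$. The overall probability of a positive label is $r_1=b(1-\gamma)\le(1-\gamma)/2$ in Phase I and $r_2=1-b+b\rho\ge1-r_1\ge(1+\gamma)/2$ in Phase II.

The expert $h_n$ has loss $1$ on positive examples and $0$ on negative ones. The expert $h_\beta$ has loss $0$ on positive examples and $\beta=(r_1+\gamma^2)/(1-r_1)$ on negative ones. We have $\beta\le1$ because $2r_1+\gamma^2\le1$. Hence
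\begin{align*}
\E[\ell^t_{h_\beta}-\ell^t_{h_n}]&=\beta(1-r_1)-r_1=\gamma^2 &&\text{in Phase I},\\
\E[\ell^t_{h_n}-\ell^t_{h_\beta}]&=r_2-\beta(1-r_2)\ge2r_2-1\ge\gamma &&\text{in Phase II}.
\end{align*}
Since the learner is group-unaware, $p^t$ is independent of $(g(t),y(t))$. Let $U=\frac1T\E\sum_{\mathrm I}p^t_{h_\beta}$ and $V=\frac1T\E\sum_{\mathrm{II}}p^t_{h_n}$.

\paragraph{The learner follows $h_n$ in Phase I.}
Lemma~\ref{lem:prefix} for $h_n$ on Phase I gives $\gamma^2U\le\gamma^3+o(1)$, so $U\le\gamma+o(1)$.

\paragraph{The learner follows $h_\beta$ in Phase II.}
In Phase I the learner gains at most $\gamma^2T$ over $h_\beta$ in expectation. Lemma~\ref{lem:prefix} for $h_\beta$ on the whole sequence therefore gives $-\gamma^2+\gamma V\le\gamma^3+o(1)$, so $V\le2\gamma+o(1)$.

\paragraph{The resulting gap.}
The learner's loss on a positive example is $p^t_{h_n}$. We apply Lemma~\ref{lem:ratio}, counting only the Phase I losses of $A$:
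\[
\E[\FNR(A)]\ge\frac{(1-\gamma)(1-c-U)}{c}-o(1)\ge\frac{1-c-2\gamma}{c}-o(1),
\qquad
\E[\FNR(B)]=\frac Vc+o(1).
\]
Thus $\Gap\ge(1-c-4\gamma)/c-o(1)$, and $4\gamma/c\le8\gamma$.
\end{proof}

\subsection{Group-aware algorithms}

In Phase I above, the group almost determines the label. A group-aware learner could exploit this to beat both experts and then spend the surplus on equalizing the rates. To prevent that, we make the two experts almost equally good on each group separately.

\begin{theorem}\label{thm:aware}
For all $b$, $c$ and $\eps\in(0,b)$, there is an oblivious $(b,c)$-instance with two experts on which every $\eps$-competitive learner has
\[
\Gap\ge\min\Big\{1,\frac{1-c}{2c}\Big\}-10\sqrt{\eps/b}-o(1).
\]
With probability $1-e^{-\Omega(T)}$ both experts are also FPR-fair ex post. For $b=c=1/2$ the instance is perfectly balanced.
\end{theorem}
\begin{proof}
As before, we may assume $c\ge1/3$. Let $\gamma=\sqrt{\eps/b}$ and $\tau=(1-c)(1-\gamma)$, and let $A$ have probability $b$.
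\begin{enumerate}
\item Phase I has $\tau T$ rounds. Examples of $A$ are positive with probability $(1-\gamma)/2$, and examples of $B$ are negative.
\item Phase II has $(1-\tau)T$ rounds. Examples of $A$ are positive with probability $\frac{c-\tau(1-\gamma)/2}{1-\tau}$, and examples of $B$ with probability $\frac{c}{1-\tau}$.
\end{enumerate}
These are probabilities because $\tau/2\le(1-c)/2\le c\le1-\tau$. Both base rates are $c$.

The experts $h_0$ and $h_1$ have losses $0$ and $1$, respectively, on every positive example. On negative examples their losses $(\ell_{h_0}^t,\ell_{h_1}^t)$ are as follows, where $N$ is the number of negative examples of $A$ in Phase I:
\begin{itemize}
\item $(1,0)$ on the negative examples of $A$ in Phase I;
\item $(0,1)$ on the first $N$ negative examples of $A$ in Phase II (all of them if there are fewer);
\item $(1/2,1/2)$ on all other negative examples.
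\end{itemize}
Group $A$ has in expectation $b(1-c)(1-\gamma^2)T/2$ negative examples in Phase I and $b(1-c)(1+\gamma^2)T/2$ in Phase II. By Hoeffding's inequality, Phase II contains at least $N$ of them with probability $1-e^{-\Omega(T)}$. In that case both experts have false positive rate exactly $1/2$ on both groups. Let
\[
U=\frac1T\,\E\sum_{\mathrm I}p^t_{h_0}\ind{g(t)=A},
\qquad
V=\frac1T\,\E\sum_{\mathrm{II}}p^t_{h_1}\ind{g(t)=B,\ y(t)=+}.
\]

\paragraph{The learner follows $h_1$ on group $A$ in Phase I.}
In this phase the experts have identical losses on $B$, and
\[
\E[\ell^t_{h_0}-\ell^t_{h_1}\mid g(t)=A,\ p^t]=\frac{1+\gamma}2-\frac{1-\gamma}2=\gamma.
\]
Lemma~\ref{lem:prefix} for $h_1$ on Phase I gives $\gamma U\le\eps+o(1)$, so $U\le b\gamma+o(1)$.

\paragraph{The learner follows $h_0$ on group $B$ in Phase II.}
In Phase I the learner gains at most $b\gamma T$ over $h_0$ in expectation. In every round of Phase II we have $\ell^t_{h_1}\ge\ell^t_{h_0}$, with difference $1$ on positive examples. Lemma~\ref{lem:prefix} for $h_0$ on the whole sequence gives $-b\gamma+V\le\eps+o(1)$, so $V\le2b\gamma+o(1)$.

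\paragraph{The resulting gap.}
The learner's loss on a positive example is $p^t_{h_1}$. By Lemma~\ref{lem:ratio}, and since $c\ge1/3$ and $b\le1-b$,
\begin{align*}
\E[\FNR(A)]&\ge\frac{1-\gamma}{2}\cdot\frac{b\tau-U}{bc}-o(1)\\
&\ge(1-\gamma)^2\,\frac{1-c}{2c}-\frac{\gamma}{2c}-o(1)\ge\frac{1-c}{2c}-\frac72\gamma-o(1),\\
\E[\FNR(B)]&=\frac{V}{(1-b)c}+o(1)\le6\gamma+o(1).
\end{align*}
Subtracting gives the theorem.
\end{proof}

\subsection{Group-aware algorithms when both rates are fair per round}

We now require the experts to be FPR-fair per round as well. We begin with the experts of Theorem~2 in \cite{BGLS18}: the predictor $h_n$ that always says negative and the predictor $h_p$ that always says positive. Here $\eps$ may be arbitrarily large.

\begin{theorem}\label{thm:constant}
For all $b$, all $c\le b^2$ and all $\eps>0$, there is an oblivious $(b,c)$-instance with experts $h_n,h_p$ on which every $\eps$-competitive learner has
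\[
\Gap\ge1-5(1+\eps)\sqrt c-o(1).
\]
\end{theorem}
\begin{proof}
Let $\gamma=\sqrt c\le b$ and let $A$ have probability $b$.
\begin{enumerate}
\item Phase I has $\gamma^2T$ rounds, and all its examples are positive.
\item In Phase II, examples of $A$ are positive with probability $\gamma$, and examples of $B$ are negative.
\end{enumerate}
The base rate of $B$ is $c$ and that of $A$ is at least $\gamma$. Since $h_p$ has no loss in Phase I, the first inequality of Lemma~\ref{lem:prefix} shows that the learner's expected loss there is $o(T)$. All positive examples of $B$ lie in that phase, so $\E[\FNR(B)]=o(1)$ by Lemma~\ref{lem:ratio}.

Let $U=\frac1T\E\sum_{\mathrm{II}}p^t_{h_p}\ind{g(t)=A}$. The learner's expected loss is at least $(1-\gamma)UT\ge UT/2$, and that of $h_n$ is at most $(\gamma^2+b\gamma)T\le2b\gamma T$. Hence $U\le4(1+\eps)b\gamma+o(1)$. Group $A$ has at least $b\gamma T$ positive examples in expectation, and the expected sum of $p^t_{h_p}$ over them is at most $(b\gamma^2+\gamma U)T$. By Lemma~\ref{lem:ratio},
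\[
1-\E[\FNR(A)]\le\gamma+U/b+o(1)\le5(1+\eps)\gamma+o(1).\qedhere
\]
\end{proof}

For larger $c$ we let the learner earn a surplus, and arrange that repairing the gap costs more than that surplus.

\begin{theorem}\label{thm:strict}
For all $b$ and $c$, there is an oblivious $(b,c)$-instance with two experts, both FNR-fair and FPR-fair per round, on which every $\eps$-competitive learner has
\[
\Gap\ge\frac{\Delta^2}{2(1+\Delta)}-\frac{2\eps}{bc}-o(1),
\qquad\text{where }\Delta=\min\Big\{1,\frac{1-c}{3c}\Big\}.
\]
For $b=c=1/2$ there is such an instance that is perfectly balanced and gives $\Gap\ge\frac2{21}-4\eps-o(1)$.
\end{theorem}
\begin{proof}
This time $B$ has probability $b$. The experts are $h_p$ and an expert $h_\Delta$ with loss $\Delta$ on positive examples and $0$ on negative ones. When the label is positive with probability $r$, the expected loss of $h_\Delta$ minus that of $h_p$ is $D(r)=(1+\Delta)r-1$. The instance has a parameter $\rho$, chosen below.
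\begin{enumerate}
\item Phase I has $cT$ rounds. Examples of $A$ are positive with probability $\rho$, and examples of $B$ are positive.
\item Phase II has $(1-c)T$ rounds. Examples of $A$ are positive with probability $\rho'=c(1-\rho)/(1-c)$, and examples of $B$ are negative.
\end{enumerate}
Both base rates are $c$. Let $u$ and $v$ be the averages over Phase I of $\E[p^t_{h_\Delta}\mid g(t)=A]$ and $\E[p^t_{h_\Delta}\mid g(t)=B]$. Let $s$ be the average over Phase II of $\E[p^t_{h_p}\mid g(t)=A]$. We apply Lemma~\ref{lem:prefix} to $h_p$ on Phase I and to $h_\Delta$ on the whole sequence. In the second application we drop the nonnegative contribution of $B$ in Phase II. For some $\eps'=\eps+o(1)$ with $\eps'\ge0$, this gives
\begin{align}
c\big[(1-b)D(\rho)u+b\Delta v\big]&\le\eps',\label{eq:c1}\\
-c\big[(1-b)D(\rho)(1-u)+b\Delta(1-v)\big]-(1-c)(1-b)D(\rho')s&\le\eps'.\label{eq:c2}
\end{align}
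By Lemma~\ref{lem:ratio},
\begin{equation}\label{eq:c3}
\Gap=\Delta\big[\rho u+(1-\rho)(1-s)-v\big]+o(1).
\end{equation}

\paragraph{General $b$ and $c$.}
Take $\rho=1/(1+\Delta)$, so that $D(\rho)=0$ and $\rho'\le c\Delta/(1-c)\le1/3$. Then \eqref{eq:c1} gives $\Delta v\le\eps'/(bc)$. Moreover $-(1-c)D(\rho')=1-c-c\Delta\ge2c\Delta$, so \eqref{eq:c2} gives $2(1-b)c\Delta s\le bc\Delta+\eps'$. Since $b\le1/2$, this implies $s\le\frac12+\frac{\eps'}{c\Delta}$. Substituting into \eqref{eq:c3} and using $u\ge0$,
\[
\Gap\ge\frac{\Delta^2}{2(1+\Delta)}-\frac{\eps'}{c}-\frac{\eps'}{bc}-o(1),
\]
which proves the first claim.

\paragraph{The perfectly balanced case.}
Here $\Delta=1/3$. Take $\rho=3/5$, so that $\rho'=2/5$, $D(\rho)=-1/5$ and $D(\rho')=-7/15$. With $k=3u-5v$, inequalities \eqref{eq:c1} and \eqref{eq:c2} become $k\ge-60\eps'$ and $7s\le2+k+60\eps'$. Up to $o(1)$, the right side of \eqref{eq:c3} is
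\[
\frac{2+k-2s}{15}\ge\frac{5(2+k)-120\eps'}{105}\ge\frac2{21}-4\eps'.\qedhere
\]
\end{proof}

\section{Optimal fairness in composition}
\label{sec:upper}

We now show that Theorems~\ref{thm:unaware} and~\ref{thm:aware} are tight. The upper bounds hold for any number of groups and against adaptive adversaries. We then show that they fail for experts that are only fair ex post.

\subsection{The positive result}

Suppose that the experts are FNR-fair per round, and let $f_0$ be an expert with the smallest $a_f$. Define
\[
z_t=\sum_{f\in\F}p^t_f(a_f-a_{f_0})\in[0,1],
\qquad\text{so that}\qquad
\FNR(g)=a_{f_0}+\frac1{|\Sg|}\sum_{t\in\Sg}z_t .
\]
Let $P=\min_g|\Sg|$. The bounds below are read as $+\infty$ when $P=0$.

A quantity that is fixed before the group is drawn has almost the same average on every group. The adversary can make its averages over the \emph{positive} examples differ only by choosing where to put the negative ones. The next lemma bounds this effect.

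\begin{lemma}\label{lem:sandwich}
Let $M\in(0,1]$, $R\ge0$ and $\delta\in(0,1)$. Suppose that each $m_t\in[0,M]$ is determined before $g(t)$ is drawn, and that for every group $g$,
\begin{equation}\label{eq:sandwich}
\sum_{t\in\Sg}m_t\ \le\ \sum_{t\in\Sg}z_t\ \le\ \sum_{t\in\Tg}m_t+R .
\end{equation}
Then with probability at least $1-\delta$, for all $g,g'\in\G$,
\[
\FNR(g)-\FNR(g')\le M\,\frac{1-\hat c}{\hat c}+\frac{R+\sqrt{8T\ln(4|\G|/\delta)}}{P}.
\]
\end{lemma}
\begin{proof}
Let $b_g$ be the probability of group $g$, let $\bar m=\frac1T\sum_tm_t\in[0,M]$, and let $\Lambda=\sqrt{T\ln(4|\G|/\delta)/2}$. The sums $\sum_tm_t(\ind{g(t)=g}-b_g)$ and $\sum_t(\ind{g(t)=g}-b_g)$ are martingales. Given the past, each increment lies in an interval of length at most $1$. By the Hoeffding--Azuma inequality, each sum exceeds $\Lambda$ in absolute value with probability at most $2e^{-2\Lambda^2/T}=\delta/(2|\G|)$. Subtracting $\bar m$ times the second sum from the first, we find that with probability at least $1-\delta$,
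\[
\Big|\sum_{t\in\Tg}m_t-\bar m|\Tg|\Big|\le2\Lambda\qquad\text{for all }g .
\]
Assume this event, and recall that $|\Tg|/|\Sg|\le1/\hat c$. The right inequality of \eqref{eq:sandwich} gives
\[
\frac1{|\Sg|}\sum_{t\in\Sg}z_t\le\frac{\bar m}{\hat c}+\frac{2\Lambda+R}{P}.
\]
Each negative example has $m_t\le M$, so $\sum_{t\in\Sg}m_t\ge\bar m|\Tg|-2\Lambda-M(|\Tg|-|\Sg|)$. The left inequality of \eqref{eq:sandwich} then gives
\[
\frac1{|\Sg|}\sum_{t\in\Sg}z_t\ge M-\frac{M-\bar m}{\hat c}-\frac{2\Lambda}{P}.
\]
Subtract the lower bound for $g'$ from the upper bound for $g$. The terms in $\bar m$ cancel, leaving $M/\hat c-M+(R+4\Lambda)/P$.
\end{proof}

Every group-unaware learner satisfies \eqref{eq:sandwich} with $m_t=z_t$, $M=1$ and $R=0$, which matches Theorem~\ref{thm:unaware}. To match Theorem~\ref{thm:aware} we need a no-regret learner that satisfies it with $M=1/2$.

\paragraph{Capped multiplicative weights.}
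Multiplicative weights over $n$ options, with learning rate $\eta$, plays each option with probability proportional to $\exp(-\eta\cdot\text{its past loss})$. On any sequence of at most $T$ loss vectors in $[0,1]^n$, its regret is at most $\ln(n)/\eta+\eta T/8$ \cite[Theorem~2.2]{CL06}. We take $\eta=\sqrt{8\ln(n)/T}$, which gives regret at most $\sqrt{T\ln(n)/2}$. In round $t$ our algorithm does the following.
\begin{enumerate}
\item It obtains a distribution $q^t$ from one copy of multiplicative weights over $\F$, run on all rounds regardless of their group.
\item It forms a capped distribution $\tilde q^t$. Let $t_0$ be the first round with a positive label. If $t\le t_0$, it sets $\kappa_t=0$ and $\tilde q^t=q^t$. If $t>t_0$, it reads off $a_f=\ell^{t_0}_f$, and hence $f_0$, and sets
\[
x_t=\sum_{f\in\F}q^t_f(a_f-a_{f_0}),\qquad
\kappa_t=\begin{cases}1-\frac1{2x_t}&\text{if }x_t>\frac12,\\ 0&\text{otherwise,}\end{cases}\qquad
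\tilde q^t=(1-\kappa_t)q^t+\kappa_te_{f_0},
\]
where $e_{f_0}$ is the point mass on $f_0$.
\item Each group has its own copy of multiplicative weights over two options. This copy is run only on the rounds of that group, with losses $\ip{q^t}{\ell^t}$ and $\ip{\tilde q^t}{\ell^t}$. If the copy of $g(t)$ puts probability $s_t$ on the second option, the algorithm plays $p^t=(1-s_t)q^t+s_t\tilde q^t$.
\end{enumerate}
Competing with $q^t$ keeps the overall regret small, and competing with $\tilde q^t$ limits the false negatives of each group. The cap is $1/2$ because the probability moved to enforce it is then never larger than the cap itself.

\begin{theorem}\label{thm:positive}
On every sequence, capped multiplicative weights has regret at most $\sqrt{T\ln(d)/2}+|\G|\sqrt T$. If the experts are FNR-fair per round, then against any adaptive adversary and for any $\delta\in(0,1)$, with probability at least $1-\delta$,
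\[
\max_{g,g'\in\G}\big|\FNR(g)-\FNR(g')\big|\le\frac{1-\hat c}{2\hat c}+\frac{5\sqrt{T\ln(4|\G|/\delta)}}{P}.
\]
\end{theorem}
\begin{proof}
For every group $g$, the two-option copy guarantees
\begin{equation}\label{eq:two}
\sum_{t\in\Tg}\ip{p^t-q^t}{\ell^t}\le\sqrt T
\qquad\text{and}\qquad
\sum_{t\in\Tg}\ip{p^t-\tilde q^t}{\ell^t}\le\sqrt T .
\end{equation}
Summing the first inequality over the groups and adding the regret of $q^t$ proves the regret bound.

For fairness, define $x_t$ by the formula of step 2 for all $t$, including $t\le t_0$, and let $m_t=\min\{x_t,1/2\}$. The numbers $a_f$ are fixed in advance and $q^t$ depends only on earlier rounds, so $m_t$ is determined before $g(t)$ is drawn. We verify \eqref{eq:sandwich} with $M=1/2$ and $R=\sqrt T+1$.

\paragraph{The left inequality.}
For $t\le t_0$ we have $z_t=x_t\ge m_t$. For $t>t_0$, the choice of $\kappa_t$ gives
\[
\sum_{f\in\F}\tilde q^t_f(a_f-a_{f_0})=(1-\kappa_t)x_t=m_t,
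\]
so $z_t=(1-s_t)x_t+s_tm_t\ge m_t$.

\paragraph{The right inequality.}
We bound from below each term of the second sum in \eqref{eq:two}.
\begin{itemize}
\item In a positive round $t>t_0$, the term equals $z_t-m_t$.
\item In round $t_0$, the term is $0$, which is at least $z_t-m_t-1$.
\item In a negative round, the term is at least $-m_t$. This is clear if $\kappa_t=0$, as then $p^t=\tilde q^t$. Otherwise $m_t=1/2$, and $\kappa_t\le1/2$ because $x_t\le1$. Since $p^t-\tilde q^t=(1-s_t)\kappa_t(q^t-e_{f_0})$, the term is at least $-\kappa_t\ge-m_t$.
\end{itemize}
Adding these bounds over $\Tg$ gives
\[
\sum_{t\in\Sg}z_t-\sum_{t\in\Tg}m_t-1\le\sqrt T,
\]
as required. The theorem follows from Lemma~\ref{lem:sandwich}, using $\sqrt T+1\le2\sqrt T$, $\ln(4|\G|/\delta)\ge1$ and $2+\sqrt8\le5$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $b\in(0,1/2]$ and $c\in(0,1)$,
\[
\alpha_{\mathrm{unaware}}(b,c)=\min\Big\{1,\frac{1-c}{c}\Big\}
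\qquad\text{and}\qquad
\alpha_{\mathrm{aware}}(b,c)=\min\Big\{1,\frac{1-c}{2c}\Big\}.
\]
\end{corollary}
\begin{proof}
A no-regret learner is $\eps$-competitive for every $\eps>0$, so the lower bounds follow from Theorems~\ref{thm:unaware} and~\ref{thm:aware} by letting $\eps\to0$. For the upper bounds, take $\delta=1/T$. Apply Lemma~\ref{lem:sandwich} with $m_t=z_t$ to plain multiplicative weights, and Theorem~\ref{thm:positive} to the capped algorithm. On a $(b,c)$-instance we have $\hat c\ge c-o(1)$ and $P\ge bcT/2$ with probability $1-o(1)$, so the error terms vanish. The two rates never differ by more than $1$, so the exceptional events contribute $o(1)$ to $|\Gap|$.
\end{proof}

\subsection{An impossibility result for experts that are fair only ex post}

An expert that is only fair ex post may favor one group early and the other group late. A learner who is forced to switch experts at the right moment then favors the same group throughout.

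\begin{theorem}\label{thm:expost}
For all $b$ and $\eps\in(0,1)$, there is an oblivious adversary with group probabilities $b$ and $1-b$, independent uniformly random labels, and two experts, such that:
\begin{itemize}
\item with probability $1-e^{-\Omega(T)}$, both experts are FNR-fair and FPR-fair ex post;
\item every $\eps$-competitive learner has $\Gap\ge1-5\eps^{1/3}/b-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\gamma=\eps^{1/3}$. Call an example \emph{marked} if it is a positive example of $A$ or a negative example of $B$. Given its group and $p^t$, an example is marked with probability $1/2$. The experts $h_1,h_2$ satisfy $\ell^t_{h_1}+\ell^t_{h_2}=1$ in every round.
\begin{enumerate}
\item Phase I has $(1-\gamma)T/2$ rounds. Expert $h_1$ has loss $1-\gamma^2$ on marked examples and $0$ on the others.
\item Phase II has $(1-\gamma)T/2$ rounds. Expert $h_2$ has loss $1-\gamma$ on marked examples and $0$ on the others.
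\item Phase III has $\gamma T$ rounds. For each of the four group-label pairs, track the sum of $\ell^t_{h_1}-1/2$ over all its examples so far. In each round, $\ell^t_{h_1}\in[0,1]$ is chosen to bring the sum of the current pair as close to zero as possible.
\end{enumerate}

\paragraph{The experts are fair ex post.}
Consider a pair of probability $\pi$. At the end of Phase II its expected sum is $\pi\gamma(1-\gamma)^2T/2$ if the pair is marked, and $0$ otherwise. Phase III contains $\pi\gamma T$ of its examples in expectation, and each can move the sum by up to $1/2$. By Hoeffding's inequality, all four sums end at zero with probability $1-e^{-\Omega(T)}$. All rates of both experts then equal $1/2$.

\paragraph{The resulting gap.}
Given the group, $h_1$ is better than $h_2$ by $\gamma^2$ in expectation in Phase I, and $h_2$ is better by $\gamma$ in Phase II. Let $U=\frac1T\E\sum_{\mathrm I}p^t_{h_2}$ and $V=\frac1T\E\sum_{\mathrm{II}}p^t_{h_1}$. Apply Lemma~\ref{lem:prefix} to $h_1$ on Phase I and to $h_2$ on the first two phases. As in Theorem~\ref{thm:unaware}, this gives $U\le\gamma+o(1)$ and $V\le2\gamma+o(1)$.

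Following $h_1$ in Phase I and $h_2$ in Phase II incurs loss at least $1-\gamma$ on positive examples of $A$ and loss $0$ on those of $B$. Counting all of Phase III as a deviation, the learner deviates from this rule with total expected probability $(U+V+\gamma)T\le4\gamma T+o(T)$, and half of this falls on positive examples. Each group has at least $bT/2$ positive examples in expectation. Lemma~\ref{lem:ratio} gives $\Gap\ge1-\gamma-4\gamma/b-o(1)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The protection offered by vetting each predictor depends on the base rate. When positive examples may be as rare as a third of a group, vetting gives a no-regret learner no worst-case guarantee on the gap in false negative rates. When they are common, it gives the guarantee in \eqref{eq:main}, and attaining the better of the two values requires the learner to use the group. Exchanging the labels gives the same statements for false positive rates.

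One constant remains undetermined. If the learner is group-aware and the experts are fair per round for both rates, we have shown that the optimal gap is positive for all $b$ and $c$ and tends to $1$ as $c\to0$. On perfectly balanced instances, however, we only place it between $2/21$ and $1/2$. Our algorithm also controls one rate at a time. It would be interesting to know which pairs of false negative and false positive gaps a single no-regret learner can guarantee with such experts.

\end{document}
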